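\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amssymb,amsmath,mathtools,enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\PL}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SL}{SL(2,\Z)}
\newcommand{\GL}{GL(2,\Z)}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\mat}[4]{\begin{psmallmatrix}#1&#2\\#3&#4\end{psmallmatrix}}

\title{Undecidability of Attacker-Defender Matrix Games in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Matrix Games in Dimension Two}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Matrix Game, Defender and Attacker take turns multiplying an integer vector by integer matrices, and Attacker wants to restore the initial vector. We prove that the existence of a winning strategy is undecidable in dimension two, which is the least possible dimension. More precisely, let $M$ be any $2\times2$ integer matrix with $|\det M|\ge2$ whose entries have greatest common divisor one, for example $\operatorname{diag}(1,2)$. The problem is undecidable when Attacker has $M$ and a bounded number of matrices from $\SL$, Defender has two fixed matrices from $\SL$, and the initial vector is fixed. If neither player has a matrix of this kind, the two-dimensional problem is decidable. This settles decidability for every class of $2\times2$ integer matrices that contains $\SL$.
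\end{abstract}

\section{Introduction}

Many reachability games on infinite arenas are easy to solve in dimension one and undecidable in high dimension. It is usually hard to locate the change, because a simulation of a machine has to store its memory and its control state, and in low dimension there are no spare coordinates for them.

In this paper we locate it for the \emph{Matrix Game} of Halava, Harju, Niskanen and Potapov \cite{HHNP}. Two stateless players own finite sets of integer matrices and apply them in turns to an integer vector. Attacker wins by bringing the vector back to its initial value. It was shown in \cite{HHNP} that the winner cannot be computed in dimension four, where one $2\times2$ block holds a group word and another holds a counter. Niskanen, Potapov and Reichert \cite[Theorem~16]{NPR} later gave a reduction from two-dimensional Robot Games to Matrix Games of dimension three with a separate target vector. To our knowledge dimension two has remained open. Our proofs use neither of these reductions.

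Some related one-player problems in dimension two are decidable. Potapov and Semukhin proved this for vector reachability in $\SL$ \cite{PS16} and for membership in semigroups of nonsingular integer matrices \cite{PS17}. On the other hand, Quartz, Shevchenko, De~Sterck and Liu \cite{QSDL} recently proved that mortality, and reachability of one \emph{line} from another, are undecidable for $2\times2$ integer matrices. Their simulation deletes digits of a fraction by cancelling a prime $p$, which is larger than the number of control states. On vectors, each such step makes both coordinates divisible by one more factor $p$. No integer matrix can remove a common factor, so in the Matrix Game Attacker would lose at the first step. We need a simulation in which nothing ever cancels.

We show that such a simulation exists and needs only one matrix outside $\SL$. This can be \emph{any} matrix $M$ with $|\det M|\ge 2$ whose entries have greatest common divisor one (Theorem~\ref{main}). Defender needs only two moves. They and the initial vector depend only on $M$, and the number of Attacker's moves is bounded by an absolute constant. Without such a matrix the two-dimensional game is decidable (Theorem~\ref{decidable}), which follows rather directly from the work of Muller and Schupp \cite{MS83,MS85}. Together the two results classify all sets of $2\times2$ integer matrices containing $\SL$ (Corollary~\ref{dichotomy}). An algebraic dichotomy of a similar shape, for groups between $\GL$ and $GL(2,\mathbb Q)$, was found by Diekert, Potapov and Semukhin \cite{DPS}.

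As in \cite{HHNP}, we first prove a result on weighted automata, with Defender supplying letters and Attacker following a path. Attacker names an entry in the table of a computation, and Defender asks for it to be justified by earlier entries. This idea goes back to Chandra, Kozen and Stockmeyer \cite{CKS}. Our version is closest to the existential countdown games of Jan\v{c}ar, Osi\v{c}ka and Sawa \cite{JOS}. The new ingredient is a way to store two independent countdowns in one vector with coprime coordinates, using a real quadratic ring (Lemma~\ref{anchors}).

We then remove the states by multiplying each transition by the code of its target and the inverse code of its source. This device is well known \cite{BP10,HHNP,QSDL}, and we analyse it by a ping-pong argument on the projective line. Two additions are needed here. Defender chooses between two codes for each state, which stops Attacker from forging a code. Also, congruence conditions on the codes allow all transitions to share the single matrix $M$.

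The main text gives the statements and the ideas, and Appendices A--C give the full proofs.

\section{Notations and Definitions}

We write $\Nat=\{0,1,2,\ldots\}$ and treat vectors as columns. An integer vector or matrix is \emph{primitive} if the greatest common divisor of its entries is $1$. An integer matrix maps non-primitive vectors to non-primitive vectors. The groups $\SL$ and $\GL$ consist of the $2\times2$ integer matrices of determinant $1$ and $\pm1$, respectively. Let
\[
S=\mat{0}{-1}{1}{0},\qquad T=\mat{1}{1}{0}{1}.
\]
The matrices $S,T,T^{-1}$ generate $\SL$ as a monoid, and $\SL$ acts transitively on primitive vectors. By the Smith normal form, a primitive $2\times2$ matrix of determinant $d\ne0$ equals $U\operatorname{diag}(1,d)V$ for some $U,V\in\SL$. Hence any two such matrices $A,A'$ with the same determinant satisfy
\begin{equation}\label{smith}
A'=UAV\quad\text{for some } U,V\in\SL.
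\end{equation}

The \emph{direction} of a nonzero vector $(x,y)$ is the point $x/y$ of the projective line $\PL=\mathbb R\cup\{\infty\}$. A nonsingular matrix acts on $\PL$ as a homeomorphism, which has at most two fixed points unless the matrix is scalar. For $O\subseteq\PL$ we write $v\in O$ when the direction of the vector $v$ lies in $O$.

A \emph{Matrix Game} $(\D,\U,x_0)$ consists of finite nonempty sets $\D$ and $\U$ of square integer matrices and an integer vector $x_0$, all of the same dimension. The play starts at $x_0$. In each round Defender picks $D\in\D$, then Attacker picks $A\in\U$, and the current vector $x$ becomes $ADx$. Attacker wins if the vector is $x_0$ at the end of some round. In dimension one the winner is easily computed: if $x_0\neq0$, any multiplier other than $\pm1$ makes a return impossible, so the game has a finite arena.

A \emph{matrix weighted automaton} $\A=(Q,\sigma,q_0,q_f)$ has a finite set of states $Q$, an initial state $q_0$, a final state $q_f$ and a finite set $\sigma$ of transitions. A transition $t=\seq{q,i,q',A}$ goes from $q$ to $q'$, reads a letter $i\in\{0,1\}$, and has a nonsingular matrix $A\in\Z^{2\times2}$ as its \emph{weight}. A \emph{configuration} is a pair $(q,v)$ with $q\in Q$ and $v\in\Z^2\setminus\{0\}$.

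Let $e=(1,1)$. The \emph{winning} configurations form the least set with the following two properties.
\begin{itemize}
\item It contains $(q_f,e)$.
\item It contains $(q,v)$ whenever, for each $i\in\{0,1\}$, there is a transition $\seq{q,i,q',A}$ such that it contains $(q',Av)$.
\end{itemize}
These are the configurations from which Attacker can force $(q_f,e)$ when Defender picks the letters and Attacker picks the transitions.

\section{Reachability Games on Matrix Weighted Automata}

We reduce from a question about one fixed infinite table. Similar recurrences were used for undecidability by Prunescu \cite{Pr08}.

\begin{lemma}\label{table}
There are a finite set $\Delta$, distinct symbols $\#,h\in\Delta$ and a map $\varphi\colon\Delta^2\to\Delta$ with the following property. Define $\chi\colon\Nat^2\to\Delta$ by
\[
\chi(a,b)=\begin{cases}\#&\text{if } ab=0,\\
\varphi(\chi(a-1,b),\chi(a,b-1))&\text{otherwise.}\end{cases}
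\]
Then $K=\{n\in\Nat\mid \chi(b+2n,b)=h\text{ for some } b\ge1\}$ is not recursive.
\end{lemma}

We want a vector to represent a position $(a,b)$ of the table. The idea is to take two commuting matrices $X,Y$ and a set of easily recognized vectors, called anchors. A vector $v$ represents $(a,b)$ if $X^aY^bv$ is an anchor. Then $X$ and $Y$ decrement the two coordinates, and no increments are needed because Attacker guesses $v$ at the start. There must be enough anchors for every position to have a primitive representative. Yet no vector may represent two positions, or Attacker could answer different challenges from different parts of the table.

Fix an integer $d$ with $|d|\ge2$ and put
\[
s=|2d+1|,\qquad \delta=\sqrt{4d^2+1},\qquad \omega=\frac{s+\delta}2,\qquad \eta=(2|d|+\delta)^2 .
\]
Since $2|d|<\delta<2|d|+\frac12$, the number $\delta$ is irrational. We have $\omega^2=s\omega-d$, and we identify $(x,y)\in\Z^2$ with the element $x+y\omega$ of the ring $R=\Z[\omega]$. Let $\xi\mapsto\bar\xi$ be the conjugation $\delta\mapsto-\delta$. Multiplication by $\xi\in R$ is an integer matrix whose determinant is the norm $\nu(\xi)=\xi\bar\xi$. Multiplication by $\omega$ is the primitive matrix $\mat{0}{-d}{1}{s}$ of determinant $d$. Also $\eta\in R$ and $\nu(\eta)=1$, so multiplication by $\eta$ belongs to $\SL$.

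An \emph{anchor} is a vector $(x,1)=x+\omega$ with an integer $x\ge1$.

\begin{lemma}\label{anchors}
\begin{enumerate}[(i)]
\item Let $m\ge1$ and $\xi\in R$. There is at most one pair $(k,\ell)\in\Nat^2$ with $mk\le\ell\le2mk$ such that $\omega^k\eta^\ell\xi$ is an anchor.
\item For every $(k,\ell)\in\Nat^2$ there is a primitive $\xi\in R$ such that $\omega^k\eta^\ell\xi$ is an anchor.
\end{enumerate}
\end{lemma}

The reason for (i) is that when one anchor divides another, the norm is more than squared. This forces $k$ to more than double, and then the direction moves the wrong way.

For $n\in\Nat$ let $X$, $Y$ and $H$ be the matrices of multiplication by $\omega\eta^{2n+1}$, $\omega\eta^{2n+2}$ and $\omega\eta^{n+1}$, respectively. They are primitive, have determinant $d$ and commute, and $H=X^{n+1}Y^{-n}$. The automaton $\A_n$ has the states $q_0,q_1,q_2,q_3,q_X,q_Y,q_T,q_f$ and the states $[\gamma]$ and $[\alpha,\beta]$ for $\alpha,\beta,\gamma\in\Delta$. Its transitions are listed below, where $*$ stands for both letters.

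\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l}
\hline
Purpose & Transitions\\
\hline
Guess a position & $\seq{q_0,*,q_0,A}$ for $A\in\{S,T,T^{-1}\}$, \ $\seq{q_0,*,q_1,I}$\\
Choose a test & $\seq{q_1,0,[h],I}$, \ $\seq{q_1,1,q_2,H}$\\
Test $a-b=2n$ & $\seq{q_2,*,q_3,Y}$, \ $\seq{q_3,*,q_2,X}$, \ $\seq{q_3,*,q_T,I}$\\
Justify an entry & $\seq{[\gamma],*,[\alpha,\beta],I}$ whenever $\varphi(\alpha,\beta)=\gamma$\\
Challenge it & $\seq{[\alpha,\beta],0,[\alpha],X}$, \ $\seq{[\alpha,\beta],1,[\beta],Y}$\\
Test $b=0$ & $\seq{[\#],*,q_X,I}$, \ $\seq{q_X,*,q_X,X}$, \ $\seq{q_X,*,q_T,I}$\\
Test $a=0$ & $\seq{[\#],*,q_Y,I}$, \ $\seq{q_Y,*,q_Y,Y}$, \ $\seq{q_Y,*,q_T,I}$\\
Test for an anchor & $\seq{q_T,*,q_T,T^{-1}}$, \ $\seq{q_T,*,q_f,I}$\\
\hline
\end{tabular}
\end{center}

Only the weights depend on $n$ and $d$. Let $\Theta$ be the open interval $(\frac34,1)$.

\begin{theorem}\label{automaton}
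The automaton $\A_n$ has the following properties.
\begin{enumerate}[(i)]
\item If $n\in K$, then $(q_0,v)$ is winning for every primitive $v$.
\item If $n\notin K$, then no configuration $(q_0,v)$ is winning. In this case also, for every transition $\seq{q,i,q',A}$, no configuration $(q',v)$ with $v\in A\Theta$ is winning.
\end{enumerate}
\end{theorem}

The last assertion provides an interval of losing directions, into which we shall send all illegal moves. The three statements of this section are proved in Appendix~A.

\section{Applications to Attacker-Defender Games}

\subsection{Matrix Games with One Matrix Outside $\SL$}

\begin{theorem}\label{main}
There is a constant $r$ with the following property. For every primitive $M\in\Z^{2\times2}$ with $|\det M|\ge2$ there are $D_0,D_1\in\SL$ and a primitive vector $x_0\in\Z^2$ such that it is undecidable, given a set $\U$ of at most $r$ matrices from $\SL$, whether Attacker has a winning strategy in the Matrix Game $(\{D_0,D_1\},\,\U\cup\{M\},\,x_0)$.
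\end{theorem}

The idea is to take $d=\det M$ and represent a configuration $(q,v)$ of $\A_n$ by a vector $Cv$. The code $C\in\SL$ of the state $q$ compresses all directions, except those in a small interval $O\subseteq\Theta$, into an interval reserved for $q$. A move from $q$ begins by applying $C^{-1}$. If Attacker uses it in another state, the decoded vector lies in $O$ and is therefore losing.

This alone is not sound. Attacker can steer $v$ into $O$ by legal moves, and then $Cv$ may look like a configuration with a different state. So each state gets two codes with disjoint exceptional intervals. Attacker first announces a transition, and Defender then picks a code whose exceptional interval misses the next vector.

Finally, by \eqref{smith} all weights of determinant $d$ are equivalent to one matrix $N$. Conjugation by $N$ maps a matrix of $\SL$ that is congruent to $I$ modulo $d$ back into $\SL$. Hence, for codes in suitable congruence classes, Attacker can apply $N$ to the encoded vector first and decode it afterwards. A last use of \eqref{smith} replaces $N$ by $M$. The full proof is in Appendix~B.

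\subsection{Decidable Matrix Games}

\begin{theorem}\label{decidable}
It is decidable whether Attacker has a winning strategy in a given Matrix Game of dimension two in which neither player has a primitive matrix $M$ with $|\det M|\ge2$.
\end{theorem}

In such a game a non-primitive matrix ends Attacker's chances. A primitive singular matrix tests one linear equation and resets the vector. All other moves belong to the virtually free group $\GL$, and the whole game can be expressed in monadic second-order logic on its Cayley graph. The full proof is in Appendix~C.

\begin{corollary}\label{dichotomy}
Let $\SL\subseteq\mathcal S\subseteq\Z^{2\times2}$. There is an algorithm that finds the winner of every Matrix Game with moves from $\mathcal S$ if and only if every primitive matrix in $\mathcal S$ has determinant $0$, $1$ or $-1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{decidable} if the condition holds and Theorem~\ref{main} if it fails. \qed
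\end{proof}

Thus Theorem~\ref{main} is optimal in the dimension, in the number of matrices outside $\SL$, and in the condition on $M$. We have not tried to make $r$ small. If Defender has only one move, the game becomes a vector reachability problem for $2\times2$ integer matrices, which we do not settle.

\section*{Appendix A}

We prove the statements of Section~3.

\subsubsection*{Proof of Lemma~\ref{table}.}
Let $K_0\subseteq\Nat$ be recursively enumerable but not recursive. Take a deterministic Turing machine with a two-way infinite tape that starts at cell $0$ of a blank tape and runs forever. It enumerates $K_0$ on the negative cells. Whenever it lists $n$, it walks to cell $n$, writes a special symbol $h$ there, steps aside, erases the symbol and resumes. It uses $h$ for nothing else.

Let $\tau_t(j)\in\Gamma$ be the content of cell $j$ at time $t$, including the state if the head is there. The set $\Gamma$ is finite, $\tau_t(j)$ is the blank $\square$ for $|j|>t$, and there is a local rule $\lambda$ with
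\[
\tau_{t+1}(j)=\lambda(\tau_t(j-1),\tau_t(j),\tau_t(j+1)).
\]
For $n\in\Nat$ we have $n\in K_0$ if and only if $\tau_t(n)=h$ for some $t$, and then $t\ge n$.

Let $\Delta$ be the disjoint union of $\{\#\}$, $\Gamma$ and $\Gamma^2$, and put $\varphi(\#,\#)=\tau_0(0)$. For arguments that are not both $\#$, define $\varphi$ as follows.
\begin{itemize}
\item If both are in $\Gamma\cup\{\#\}$, read $\#$ as $\square$ and let $\varphi(\alpha,\beta)$ be the pair $(\alpha,\beta)\in\Gamma^2$.
\item If both are in $\Gamma^2\cup\{\#\}$, read $\#$ as $(\square,\square)$ and let $\varphi((\alpha,\beta),(\beta',\gamma))=\lambda(\alpha,\beta,\gamma)$.
\end{itemize}
The remaining values are arbitrary. Induction on the sum of the coordinates gives, for all $t\ge0$,
\begin{align*}
\chi(t+1+j,\,t+1-j)&=\tau_t(j) &&(-t\le j\le t),\\
\chi(t+2+j,\,t+1-j)&=(\tau_t(j),\tau_t(j+1)) &&(-t-1\le j\le t).
\end{align*}
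Indeed, $\varphi(\#,\#)$ is used only at $(1,1)$, and every other argument $\#$ stands for cells outside $[-t,t]$, which are blank. In particular $\chi(b+2n,b)=\tau_{b+n-1}(n)$ for $b\ge1$. Hence $K=K_0$. \qed

\medskip
For nonzero $\xi\in\mathbb Q(\delta)$ put $\rho(\xi)=|\xi/\bar\xi|$. This function is multiplicative and depends only on the direction of $\xi$, and we have $\rho(\omega)>1$ and $\rho(\eta)>1$. Since $s=2|d|\pm1$, the bounds on $\delta$ give $|\bar\omega|=|s-\delta|/2<\frac34$. So a vector $\xi$ of finite direction $z\ge\frac34$ satisfies
\begin{equation}\label{rho}
\rho(\xi)=\frac{z+\omega}{z+\bar\omega}=1+\frac{\delta}{z+\bar\omega},
\end{equation}
which is strictly decreasing in $z$. Since $s>|d|$, the norm of an anchor satisfies
\begin{equation}\label{norm}
\nu(x+\omega)=x^2+sx+d>x^2,
\end{equation}
and it is strictly increasing in $x\ge1$.

\subsubsection*{Proof of Lemma~\ref{anchors}.}
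(i) Suppose that two pairs $(k,\ell)$ and $(k',\ell')$ in the given range, with $k\le k'$, yield the anchors $\mu=x+\omega$ and $\mu'=x'+\omega$. Then $\mu'=\theta\mu$, where $\theta=\omega^{k'-k}\eta^{\ell'-\ell}$. The element $\theta$ lies in $R$ because $\eta$ is a unit. Anchors have positive norm, so
\[
\nu(\mu')=|d|^{k'-k}\,\nu(\mu).
\]
If $k=k'$, the norms are equal. Then $x=x'$ and $\theta=1$, so $\ell=\ell'$.

Suppose that $k<k'$, and hence $x<x'$. The element
\[
\theta-1=\frac{x'-x}{\mu}=\frac{(x'-x)(x+s-\omega)}{\nu(\mu)}
\]
belongs to $R$, so its coefficient of $\omega$ is an integer. Thus $\nu(\mu)$ divides $x'-x$, and $x'>\nu(\mu)$. By \eqref{norm} we get $\nu(\mu')>\nu(\mu)^2$. Therefore
\[
|d|^{k'-k}>\nu(\mu)=|d|^k\,|\nu(\xi)|\ge|d|^k .
\]
It follows that $k'>2k$, and so $\ell'\ge mk'>2mk\ge\ell$. Both exponents in $\theta$ are now positive, which gives $\rho(\mu')>\rho(\mu)$. But $x'>x$ gives $\rho(\mu')<\rho(\mu)$ by \eqref{rho}, a contradiction.

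(ii) We show that the ideal $\omega^kR$ contains an anchor. This is clear for $k=0$. For $k\ge1$ write $\omega^k=u_k+w_k\omega$. Then $u_1=0$, $w_1=1$, $u_{k+1}=-dw_k$ and $w_{k+1}=u_k+sw_k$. Hence $w_k\equiv s^{k-1}\equiv\pm1\pmod d$. Choose an integer $w$ with $ww_k\equiv1\pmod{d^k}$. The ideal contains $w\omega^k$ and $d^k=\omega^k\bar\omega^k$, so it contains $wu_k+\omega$. After adding a large multiple of $|d|^k$ we obtain an anchor $\mu$ in the ideal.

Now $\xi=\omega^{-k}\eta^{-\ell}\mu$ lies in $R$. It is primitive, because an integer matrix maps it to the primitive vector $\mu$. \qed

\subsubsection*{Proof of Theorem~\ref{automaton}.}
Let $\Omega\supseteq\Nat^2$ be the additive submonoid of $\Z^2$ generated by $(1,0)$, $(0,1)$ and $(n+1,-n)$. Under $(a,b)\mapsto X^aY^b$ these generators correspond to $X$, $Y$ and $H$. Call $(a,b)\in\Omega$ an \emph{address} of $v\in\Z^2$ if $X^aY^bv$ is an anchor. If $Xv$, $Yv$ or $Hv$ has an address, then adding the corresponding generator gives an address of $v$.

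The matrix $X^aY^b$ is multiplication by $\omega^k\eta^\ell$, where $k=a+b$ and $\ell=(2n+1)k+b$. The linear map $(a,b)\mapsto(k,\ell)$ is injective. It sends the three generators to $(1,2n+1)$, $(1,2n+2)$ and $(1,n+1)$, so it sends $\Omega$ into the range of Lemma~\ref{anchors}(i) with $m=n+1$. Hence \emph{every vector has at most one address}.

The following facts are read directly from the transitions.
\begin{itemize}
\item $(q_f,v)$ is winning if and only if $v=e$.
\item $(q_T,v)$ is winning if and only if $v=T^je$ for some $j\in\Nat$, that is, $v$ is an anchor.
\item $(q_X,v)$, $(q_Y,v)$, $(q_2,v)$ and $(q_3,v)$ are winning if and only if $v$ has an address of the form $(j,0)$, $(0,j)$, $(j,j+1)$ and $(j,j)$, respectively, with $j\in\Nat$.
\item $(q_0,v)$ is winning if and only if $(q_1,Bv)$ is winning for some $B\in\SL$.
\end{itemize}

We claim that \emph{$([\gamma],v)$ is winning if and only if $v$ has an address $(a,b)\in\Nat^2$ with $\chi(a,b)=\gamma$.}

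Assume that $v$ has such an address, and use induction on $a+b$. If $ab=0$, then $\gamma=\#$ and Attacker wins through $q_X$ or $q_Y$. Otherwise Attacker moves to $[\chi(a-1,b),\chi(a,b-1)]$. The vectors $Xv$ and $Yv$ have the addresses $(a-1,b)$ and $(a,b-1)$, so both letters lead to winning configurations.

For the converse, use induction on the number of steps Attacker needs to win. If Attacker wins through $q_X$ or $q_Y$, then $\gamma=\#$ and $v$ has an address $(a,b)\in\Nat^2$ with $ab=0$, as required. Otherwise there are $\alpha,\beta$ with $\varphi(\alpha,\beta)=\gamma$ such that $([\alpha],Xv)$ and $([\beta],Yv)$ are won in fewer steps. So $Xv$ and $Yv$ have addresses $(a_1,b_1)$ and $(a_2,b_2)$ in $\Nat^2$, with table entries $\alpha$ and $\beta$. Both $(a_1+1,b_1)$ and $(a_2,b_2+1)$ are addresses of $v$, so they are the same pair $(a,b)$. Then $a,b\ge1$ and $\chi(a,b)=\varphi(\alpha,\beta)=\gamma$. This proves the claim.

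(i) Let $\chi(b+2n,b)=h$ with $b\ge1$. By Lemma~\ref{anchors}(ii) some primitive vector $v$ has the address $(b+2n,b)$. Then $([h],v)$ is winning. Also $Hv$ has the address $(b+n-1,b+n)$, so $(q_2,Hv)$ is winning. Hence $(q_1,v)$ is winning, and (i) follows because $\SL$ acts transitively on primitive vectors.

(ii) Suppose that some $(q_1,v)$ is winning. The letter $0$ shows that $v$ has an address $(a,b)\in\Nat^2$ with $\chi(a,b)=h$, and in particular $b\ge1$. The letter $1$ shows that $v$ has an address $(j+n+1,\,j+1-n)$. By uniqueness $a-b=2n$, so $n\in K$. Thus for $n\notin K$ no configuration with state $q_1$ or $q_0$ is winning.

It remains to consider a transition $\seq{q,i,q',A}$ with $q'\notin\{q_0,q_1\}$ and a vector $v\in A\Theta$. For the loop at $q_T$ we have $A=T^{-1}$, so $v$ has negative direction and is not an anchor. For all other such transitions $A\in\{I,X,Y,H\}$. These matrices do not decrease $\rho$, and vectors in $\Theta$ have $\rho>\rho(e)$ by \eqref{rho}. So $\rho(X^aY^bv)\ge\rho(v)>\rho(e)$ for all $(a,b)\in\Omega$. Anchors have $\rho\le\rho(e)$, again by \eqref{rho}, so $v$ has no address. But by the facts and the claim above, $(q',v)$ can be winning only if $v$ has an address. (For $q'=[\alpha,\beta]$, apply the claim to $([\alpha],Xv)$.) \qed

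\section*{Appendix B}

We prove Theorem~\ref{main}. Let $d=\det M$ and put
\[
J=\begin{pmatrix}1&2|d|\\0&1\end{pmatrix},\qquad
N=\begin{pmatrix}1&1\\|d|+1&\;|d|+1+d\end{pmatrix},\qquad
G=\begin{pmatrix}2&-1\\1&0\end{pmatrix}.
\]
The matrix $N$ is primitive and has determinant $d$. Also $J,G\in\SL$, $J\equiv I\pmod d$ and $Ge=e$. Since $dN^{-1}$ is an integer matrix,
\begin{equation}\label{congruence}
B\in\SL,\quad B\equiv I \pmod d\quad\Longrightarrow\quad NBN^{-1}\in\SL .
\end{equation}
We first construct a game in which Defender has the moves $J^0=I$ and $J^1=J$, and $N$ is Attacker's only move outside $\SL$. All intervals chosen below are nonempty, open and have rational endpoints.

\begin{lemma}\label{compress}
Given intervals $O,\Lambda$ and $V\in\SL$, one can compute $C\in\SL$ with $C\equiv V\pmod d$ and $C(\PL\setminus O)\subseteq\Lambda$.
\end{lemma}
\begin{proof}
The set $E=V(\PL\setminus O)$ is a compact proper subset of $\PL$. Choose distinct rationals $a\notin E$ and $b\in\Lambda$. Let $L_a$ be a conjugate of $T^d$ in $\SL$ that fixes $a$. Then $L_a\equiv I\pmod d$, and the powers of $L_a$ converge to the constant map $a$, uniformly on compact subsets of $\PL\setminus\{a\}$. Define $L_b$ in the same way. For large $j$ the compact set $L_a^jE$ avoids $b$, and then $L_b^{k}L_a^jE\subseteq\Lambda$ for large $k$. So $C=L_b^kL_a^jV$ has the required properties. They can be checked for any given matrix, so a suitable $C$ is found by search. \qed
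\end{proof}

Fix $n$ and let $\A_n=(Q,\sigma,q_0,q_f)$. Besides Theorem~\ref{automaton}, we use three properties of $\A_n$.
\begin{itemize}
\item Each weight is in $\SL$ or is primitive of determinant $d$. We call the transition \emph{light} or \emph{heavy} accordingly.
\item No loop has a scalar weight.
\item No transition leaves $q_f$, and those entering $q_f$ have weight $I$.
\end{itemize}

\subsubsection*{The intervals.}
An \emph{index} is a pair $p\in(Q\cup\sigma)\times\{0,1\}$. The indices $f_0=(q_f,0)$ and $f_1=(q_f,1)$ are \emph{final}. We assign pairwise disjoint intervals $O_p$ to the indices. For the final ones take
\[
O_{f_0}=(2,3),\qquad O_{f_1}=G\,O_{f_0}=(\tfrac32,\tfrac53).
\]
All other $O_p$ are chosen inside $\Theta$. Let $\widehat O_{q,c}$ be the union of $O_{(q,c)}$ and of the intervals $O_{(t,c)}$ for all transitions $t$ leaving $q$. Then $\widehat O_{q,0}$ and $\widehat O_{q,1}$ are disjoint. We also require that
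\begin{equation}\label{avoid}
A\,O_{(t,c)}\cap\widehat O_{q',c'}=\emptyset
\quad\text{for all } t=\seq{q,i,q',A}\in\sigma\text{ and } c,c'\in\{0,1\}.
\end{equation}

For $q'=q_f$ this is automatic, since $A=I$ and $O_{(t,c)}\subseteq\Theta$. For the other transitions, first choose distinct rational points $z_p\in\Theta$, one for each non-final index, such that $Az_{(t,c)}\ne z_p$ whenever $p$ contributes to $\widehat O_{q',c'}$. Each of these finitely many conditions excludes a closed nowhere dense set of tuples $(z_p)$. This is clear if $p\neq(t,c)$. If $p=(t,c)$, then $t$ is a loop, so $A$ has at most two fixed points. Hence such points exist. By continuity, sufficiently small intervals around them satisfy \eqref{avoid}, and they can be found by search.

Next choose pairwise disjoint intervals $\Lambda_p\subseteq(1,2)$ for the non-final indices, and let $\Lambda_{f_0}=\Lambda_{f_1}=(2,3)$. A word $W$ over the alphabet $\{J,N\}$ will also denote the corresponding product. For words $W,W'$ we have
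\begin{equation}\label{pingpong}
W\Lambda_p\cap W'\Lambda_{p'}\neq\emptyset\quad\Longrightarrow\quad W=W'\text{ as words, and }\Lambda_p=\Lambda_{p'}.
\end{equation}
Indeed, $N$ maps $(0,\infty)$ into $(0,1)$, $J$ maps it into $(4,\infty)$, and every $\Lambda_p$ lies in $(1,3)$. So the two words are both empty or begin with the same letter, which can be cancelled.

\subsubsection*{The codes.}
By \eqref{smith}, write the weight of each heavy transition $t$ as $U_tNV_t$ with $U_t,V_t\in\SL$. By Lemma~\ref{compress}, choose $C_p\in\SL$ for all $p\ne f_1$ such that
\begin{equation}\label{code}
C_p(\PL\setminus O_p)\subseteq\Lambda_p,
\end{equation}
and such that $C_{(t,c)}\equiv V_t\pmod d$ whenever $t$ is heavy. Choose $C_{f_0}$ independently of $n$, and put $C_{f_1}=C_{f_0}G^{-1}$. Then \eqref{code} holds for $f_1$ too. The initial vector of the game is
\[
y_0=C_{f_0}e=C_{f_1}e .
\]
It is primitive and independent of $n$. Since $e\notin O_{f_0}$, its direction lies in $(2,3)$.

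\subsubsection*{The moves.}
Attacker has the move $N$ and the \emph{starting move} $C_{(q_0,0)}J$. In addition, for every $t=\seq{q,i,q',A}\in\sigma$ and all $c,c',j\in\{0,1\}$, Attacker has the moves
\begin{align}
&C_{(t,c)}\,\bigl(J^iC_{(q,c)}\bigr)^{-1}, \label{announce}\\
&C_{(q',c')}\,A\,\bigl(J^{c'}C_{(t,c)}\bigr)^{-1} &&\text{if $t$ is light},\label{light}\\
&C_{(q',c')}\,A\,\bigl(J^{c'}NJ^jC_{(t,c)}\bigr)^{-1} &&\text{if $t$ is heavy}.\label{heavy}
\end{align}
The move \eqref{announce} \emph{announces} $t$, and the moves \eqref{light} and \eqref{heavy} \emph{execute} it. The matrix \eqref{heavy} equals
\[
C_{(q',c')}U_t\cdot N\bigl(V_tC_{(t,c)}^{-1}J^{-j}\bigr)N^{-1}\cdot J^{-c'},
\]
so it is in $\SL$ by \eqref{congruence}. Thus all moves except $N$ are in $\SL$. They are computable from $n$, and their number is at most $r=1+10|\sigma|$, which depends on neither $n$ nor $M$. Call this game $\mathcal G_n$.

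\begin{lemma}\label{attackerwins}
If $n\in K$, then Attacker has a winning strategy in $\mathcal G_n$.
\end{lemma}
\begin{proof}
Attacker answers Defender's first move $J^i$ with the starting move. The vector becomes $C_{(q_0,0)}v$, where $v=J^{i+1}y_0$ is primitive. By Theorem~\ref{automaton}(i) the configuration $(q_0,v)$ is winning, and Attacker follows a winning strategy in $\A_n$.

Suppose that the vector is $C_{(q,c)}v$ with $q\ne q_f$ and Defender plays $J^i$. Let $t=\seq{q,i,q',A}$ be the transition that the strategy prescribes for the letter $i$. Attacker announces it, producing $C_{(t,c)}v$. If $t$ is light, Attacker answers the next move $J^{c'}$ with \eqref{light}. If $t$ is heavy, Attacker answers the next move $J^j$ with $N$, and the following move $J^{c'}$ with \eqref{heavy}. In both cases the vector becomes $C_{(q',c')}Av$. After finitely many transitions it is $C_{f_0}e$ or $C_{f_1}e$, and both equal $y_0$. \qed
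\end{proof}

\begin{lemma}\label{defenderwins}
If $n\notin K$, then Defender has a winning strategy in $\mathcal G_n$.
\end{lemma}
\begin{proof}
For an index $p$ and a nonzero integer vector $v$, call the pair $(p,v)$ \emph{safe} if
\begin{itemize}
\item $p=(q,c)$ with $q\in Q$, the configuration $(q,v)$ is not winning, and $v\notin\widehat O_{q,c}$; or
\item $p=(t,c)$ with $t=\seq{q,i,q',A}$, the configuration $(q',Av)$ is not winning, and $v\notin O_{(t,c)}$.
\end{itemize}
Call a vector \emph{good} if it has the form $WC_pv$, where the word $W$ is empty or has $N$ as its leftmost letter, and $(p,v)$ is safe or equals $(f_0,e)$. In all these cases $v\notin O_p$, so the vector lies in $W\Lambda_p$ by \eqref{code}. The initial vector $y_0$ is good. We show that from any good vector Defender can make the round end at a good vector different from $y_0$.

Note first that if $(p',v')$ is safe, then $C_{p'}v'$ is good and differs from $y_0$. Indeed, equality would put $y_0$ in $\Lambda_{p'}$. Then $p'$ would be final and $v'=e$, whereas $(q_f,e)$ is winning.

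At the good vector $WC_pv$, Defender plays $J^b$, where $b\in\{0,1\}$ is chosen as follows.
\begin{enumerate}[(a)]
\item If $p=(q,c)$ with $q\in Q\setminus\{q_f\}$, choose $b$ so that no transition with the letter $b$ leads from $(q,v)$ to a winning configuration. This is possible because $(q,v)$ is not winning.
\item If $p=(t,c)$ with $t=\seq{q,i,q',A}$, choose $b$ so that $Av\notin\widehat O_{q',b}$. This is possible because the two sets are disjoint.
\item If $p$ is final, take $b=0$.
\end{enumerate}
The vector is now $y=J^bWC_pv$, which lies in $J^bW\Lambda_p\subseteq(0,\infty)$.

Each of the moves \eqref{announce}--\eqref{heavy} is written in the form $C_{p'}B(W_1C_{p_1})^{-1}$, where $W_1$ is a word, $p_1$ is a non-final index, and $B$ is $I$ for an announcement and the weight for an execution. Call $(W_1,p_1)$ the \emph{source} of the move. The move produces $C_{p'}v'$ with
\[
v'=B(W_1C_{p_1})^{-1}y .
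\]
This is a nonzero integer vector, since both the move and $C_{p'}$ are in $\SL$. There are four cases for Attacker's reply.

\smallskip\noindent
\emph{Case 1: the move $N$.} The result $NJ^bWC_pv$ is good. Its direction is in $(0,1)$, so it is not $y_0$.

\smallskip\noindent
\emph{Case 2: the starting move.} The result is $C_{(q_0,0)}Jy$. The direction of $Jy$ exceeds $4$, so $Jy\notin\widehat O_{q_0,0}$. By Theorem~\ref{automaton}(ii) the pair $((q_0,0),Jy)$ is safe.

\smallskip\noindent
\emph{Case 3: a move with source $(J^bW,p)$.} Then $v'=Bv$. Let $t=\seq{q,i,q',A}$ be the transition of the move, and recall that $W$ does not begin with $J$.

If the move announces $t$, then $p=(q,c)$, and the equality of words $J^i=J^bW$ gives $i=b$. By (a) the configuration $(q',Av)$ is not winning. Also $v\notin O_{(t,c)}$, since this interval is part of $\widehat O_{q,c}$. So $((t,c),v)$ is safe.

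If the move executes $t$, then $p=(t,c)$, and $J^bW$ is the word $J^{c'}$ or $J^{c'}NJ^j$. Hence $c'=b$, and $Av\notin\widehat O_{q',c'}$ by (b). The configuration $(q',Av)$ is not winning because $(p,v)$ is safe. So $((q',c'),Av)$ is safe.

\smallskip\noindent
\emph{Case 4: a move with source $(W_1,p_1)\ne(J^bW,p)$.} Since $p_1$ is not final, $\Lambda_{p_1}=\Lambda_p$ holds only for $p_1=p$. Hence $y\notin W_1\Lambda_{p_1}$ by \eqref{pingpong}. By \eqref{code} we get $(W_1C_{p_1})^{-1}y\in O_{p_1}$, and so $v'\in B\,O_{p_1}$. Again let $t=\seq{q,i,q',A}$ be the transition of the move.

If the move announces $t$, then $p_1=(q,c)$ and $v'\in O_{(q,c)}\subseteq\Theta$. Thus $v'\notin O_{(t,c)}$, and $(q',Av')$ is not winning by Theorem~\ref{automaton}(ii). So $((t,c),v')$ is safe.

If the move executes $t$, then $p_1=(t,c)$ and $v'\in A\,O_{(t,c)}\subseteq A\Theta$. Thus $v'\notin\widehat O_{q',c'}$ by \eqref{avoid}, and $(q',v')$ is not winning by Theorem~\ref{automaton}(ii). So $((q',c'),v')$ is safe.

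\smallskip
In every case the round ends at a good vector different from $y_0$, and Defender can continue forever. \qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{main}.}
By Lemmas~\ref{attackerwins} and~\ref{defenderwins}, Attacker wins $\mathcal G_n$ if and only if $n\in K$. By \eqref{smith}, write $N=UMV$ with $U,V\in\SL$, and put
\[
D_0=VU,\qquad D_1=VJU,\qquad x_0=U^{-1}y_0 .
\]
These do not depend on $n$. Replace each move $A$ of Attacker in $\mathcal G_n$ by $U^{-1}AV^{-1}$. The move $N$ becomes $M$, and the others form a set $\U_n$ of at most $r$ matrices from $\SL$. Since
\[
(U^{-1}AV^{-1})\,D_i=U^{-1}(AJ^i)\,U ,
\]
a round of the new game ends at $U^{-1}y$ exactly when the corresponding round of $\mathcal G_n$ ends at $y$. So Attacker wins $(\{D_0,D_1\},\,\U_n\cup\{M\},\,x_0)$ if and only if $n\in K$. The set $\U_n$ is computable from $n$, and $K$ is not recursive by Lemma~\ref{table}. \qed

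\section*{Appendix C}

We use the following theorem of Muller and Schupp \cite{MS83,MS85}: the edge-labelled Cayley graph of a virtually free group, with respect to a finite generating set, has a decidable monadic second-order theory. The group $\GL$ is virtually free, and it is generated by $S$, $T$ and $F=\operatorname{diag}(1,-1)$. We let the edges represent multiplication on the left. Right multiplications are automorphisms and act transitively on the vertices, so formulas may also use a constant for the identity.

For each fixed $A\in\GL$ the relation $g'=Ag$ is definable in this logic, and so is the reflexive and transitive closure of any definable relation. Hence every right coset of a subgroup given by finitely many generators is effectively definable.

\subsubsection*{Proof of Theorem~\ref{decidable}.}
Let $(\D,\U,x_0)$ be the game. If $x_0=0$, Attacker wins. Otherwise we may divide $x_0$ by the greatest common divisor of its entries and assume that it is primitive. A play that reaches a non-primitive vector can then never come back to $x_0$.

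Let $\pi(g)$ be the first column of $g\in\GL$. The image of $\pi$ is the set of primitive vectors. We need two kinds of definable sets.

First, let $u$ be a primitive vector and compute $g_u$ with $\pi(g_u)=u$. The stabilizer of $(1,0)$ in $\GL$ is generated by $T$ and $F$. So
\[
\pi^{-1}(u)=\seq{g_uTg_u^{-1},\,g_uFg_u^{-1}}\,g_u ,
\]
and this set is definable.

Second, let $w$ be a primitive row vector, let $\epsilon=\pm1$, and compute $B\in\GL$ with second row $w$. Then $w\pi(g)=\epsilon$ if and only if $\pi(T^jBg)=(0,\epsilon)$ for some $j\in\Z$. So this condition on $g$ is definable too.

For each matrix $A$ of either player, define a relation $\to_A$ on $\GL$ as follows.
\begin{itemize}
\item If $A\in\GL$, then $g\to_Ag'$ means $g'=Ag$.
\item If $A$ is not primitive, the relation is empty.
\item If $A$ is primitive and singular, write $A=uw$ with a primitive column $u$ and a primitive row $w$. Then $g\to_Ag'$ means that $w\pi(g)=\epsilon$ and $\pi(g')=\epsilon u$ for some $\epsilon=\pm1$.
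\end{itemize}
By hypothesis these cases cover all moves, and the relations are effectively definable. In each case $g\to_Ag'$ implies $\pi(g')=A\pi(g)$. Moreover, $g$ has a successor under $\to_A$ if and only if $A\pi(g)$ is primitive.

For $E\subseteq\GL$, let $\Phi(E)$ be the set of all $g$ such that for every $D\in\D$ there are $A\in\U$ and $g',g''$ with
\[
g\to_Dg'\to_Ag''\quad\text{and}\quad g''\in E\cup\pi^{-1}(x_0).
\]
By induction on $k$, we have $g\in\Phi^k(\emptyset)$ if and only if Attacker, starting from $\pi(g)$, can force the vector $x_0$ at the end of one of the next $k$ rounds. Since $\D$ is finite, the union of these increasing sets is the least set $E$ with $\Phi(E)\subseteq E$. By K\H{o}nig's lemma, every winning strategy of Attacker wins within a bounded number of rounds. Therefore Attacker has a winning strategy if and only if every set $E$ with $\Phi(E)\subseteq E$ contains $g_{x_0}$. This is a monadic second-order sentence that can be computed from the game, so its truth is decidable. \qed

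\end{document}
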